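# The Optimal Trade-off between Examples and Membership Queries in Finding Relevant Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean function depends on $r$ of its $n$ variables, and we seek at most $r$ variables that determine it up to error $\varepsilon$ under an unknown distribution. We show that every split $r=a+b+c$ yields an algorithm with $O((2^{b/2}+c)/\varepsilon)$ random examples and $O(r\log n+2^a+c/\varepsilon)$ membership queries, for constant confidence. It spends $O(n)$ time per example or query. We also prove a converse for $n\ge r^2$: up to constant factors, every algorithm uses at least as much of both resources as one of these, or as exhaustive search without queries. This strengthens both distribution-free algorithms of Guijarro, Tarui and Tsukiji, as well as their later improvements, and determines the whole trade-off between the two resources. The dependence on the confidence is also optimal when at most $2^r/2000$ queries are allowed.

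## 1 Introduction: Model and Strategy

A learner that looks for relevant variables has two sources of information. It can observe random examples, and it can perform experiments, which are modeled as membership queries. Their prices may be very different, so we ask which pairs of budgets suffice.

We use the terminology of Guijarro, Tarui and Tsukiji [10]. Let $\mathrm{rel}(f)$ be the set of variables on which $f:\{0,1\}^n\to\{0,1\}$ depends, and let $\mathrm{Rel}(r,n)$ consist of the functions with $|\mathrm{rel}(f)|\le r$. The target $f\in\mathrm{Rel}(r,n)$ and the distribution $\mathcal D$ are unknown. An *example* is a pair $(A,f(A))$ with $A$ drawn from $\mathcal D$. A *membership query* returns $f(A)$ for a chosen instance $A$. Logarithms are binary, $0<\varepsilon,\delta\le1/2$, and
$$\lambda=\log(1/\delta),\qquad \Lambda=r\log n+\lambda .$$

**Definition 1.** A set $V$ of variables is a *$(1-\varepsilon)$-dominator*, or simply a *dominator*, if some function of the variables in $V$ differs from $f$ with probability at most $\varepsilon$ under $\mathcal D$.

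**Definition 2.** An *$(s,q)$-finder* is a randomized algorithm that uses at most $s$ examples and $q$ membership queries and outputs at most $r$ variables. For every $f\in\mathrm{Rel}(r,n)$ and every $\mathcal D$, its output must be a dominator with probability at least $1-\delta$.

The main theorem of [10] gives a finder with $s=O(r\varepsilon^{-1}\log(r/\delta))$ and $q=s+r\log n$. Their second algorithm needs only $r\log n$ queries, but its sample size is at least of order $2^r/\varepsilon$.¹ The best later bounds that we know of occupy three separate points.

| Source | Examples | Queries |
|---|---|---|
| Chen et al. [6, §3], after Blais [2] | $O((r+\lambda)/\varepsilon)$ | $O(r\log n+(r+\lambda)/\varepsilon)$ |
| Bshouty and Costa [5], for $\delta\le 1/r$ | $0$ | $O(r\log n+\lambda2^r)$ |
| Beretta, Harms and Koch [1] | $O((\sqrt{2^r\Lambda}+\Lambda)/\varepsilon)$ | $0$ |

The algorithm of [6] is stated as a tester with constant confidence, and its analysis gives the first row. The algorithm of [1] searches through all $r$-sets, and is shown there to be optimal among algorithms without queries for constant $\delta$.

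**Definition 3.** A *split* is a triple of nonnegative integers with $a+b+c=r$. Its costs are
$$S=\frac{\sqrt{\lambda2^b}+c+\lambda}{\varepsilon},\qquad Q=\lambda2^a+\frac{c+\lambda}{\varepsilon},$$
except that $S=0$ if $a=r$, and $Q=\lambda2^a$ if $c=0$.

Theorem 1 gives an $(O(S),O(r\log n+Q))$-finder for every split. Theorem 2 shows that these finders and the last row of the table are all that can be achieved. For constant $\delta$, this has the following consequences.

- The term $r/\varepsilon$ in both bounds of [6] can be replaced by $\log(2+\varepsilon2^r)/\varepsilon$.
- With $O(r\log n+p)$ queries, where $1\le p\le 2^r$, it suffices to draw $O(\sqrt{2^r/p}\,/\varepsilon)$ examples. This is a factor $\sqrt p$ below the birthday bound $2^{r/2}/\varepsilon$, even when $p$ is far smaller than $1/\varepsilon$.
- When both budgets are at most $2^{r/4}$, neither bound of [6] can be improved by more than a constant factor.

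As in [10], we keep a set $V\subseteq\mathrm{rel}(f)$ and enlarge it by searching between two instances.

**Definition 4.** The instance $A_V$ is obtained from $A$ by setting the variables outside $V$ to $0$. A *cell* of $V$ is a class of instances with the same $A_V$. A *witness* is a pair $(A,B)$ in one cell with $f(A)\ne f(B)$.

**Lemma 1** (folklore; see [10, Lemma 1]). *Binary search on a witness finds a relevant variable outside $V$ with at most $\lceil\log n\rceil$ queries, in $O(n)$ time per query.*

The analyses in [2, 6, 10] credit one variable to each witness. Our strategy rests on the observation that a witness which uniform queries are unlikely to find is worth many variables. Section 2 turns this into a potential function. Section 3 shows that one of three tests always raises the potential quickly. Sections 4 and 5 prove the converse.

¹ Theorem 2 of [10] is printed with a factor $\log(1/\varepsilon)$. Lemma 3 there gives $1/\varepsilon$, which is necessary by our Lemma 8.

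## 2 Harvesting Several Variables from One Witness

This section measures how much progress a single witness can provide.

**Definition 5.** Divide a cell $C$ into its two parts $C\cap f^{-1}(0)$ and $C\cap f^{-1}(1)$. Let $u(C)$ be the smaller of their probabilities under the uniform distribution on $\{0,1\}^n$. Let $\mathrm{err}(C)$ be the smaller of their probabilities under $\mathcal D$. The cell is *mixed* if $u(C)>0$. For a family of cells, $\mathrm{err}$ denotes the sum over its members.

The set $V$ is a dominator exactly when $\sum_C\mathrm{err}(C)\le\varepsilon$, and only mixed cells contribute to this sum. Supersets of dominators are dominators. Since $V\subseteq\mathrm{rel}(f)$, membership in either part of a cell depends on at most $r$ variables. Hence
$$u(C)\ge2^{-r}\quad\text{for every mixed cell }C.\tag{1}$$

**Definition 6.** For a target size $t$, the *potential* of $V$ and the *weight* of a mixed cell are
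$$\Phi(V)=\min\{1,2^{(|V|-t)/2}\},\qquad w(C)=\min\{1,(2^tu(C))^{-1/2}\}.$$

Chen et al. [6] compare each example with one uniformly random instance of its cell. We repeat that comparison on both ends of a witness for as long as it succeeds.

```
Procedure Harvest
  Input: A witness (A, B), with its labels.
  Run binary search on (A, B) and add the variable found to V.
  For X := A, B Do
    Repeat
      Draw Y uniformly from the current cell of X and query f(Y).
      If f(Y) ≠ f(X), run binary search on (X, Y) and add the variable to V.
    Until f(Y) = f(X)
  EndDo
EndProc
```

**Lemma 2.** *Harvest adds at least one variable, and uses at most $\lceil\log n\rceil+2$ queries per added variable. If $|V|<t$ and the witness lies in the cell $C$, then $\Phi$ increases by at least $w(C)/16$ in expectation.*

*Proof.* A call that adds $j\ge1$ variables runs $j$ binary searches and asks $j+1$ other queries.

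One end $X$ of the witness lies in a part of $C$ of uniform probability $u=u(C)$. Consider the loop for this $X$. When the current set has size $v$, the cell of $X$ is contained in $C$ and has uniform probability $2^{-v}$. The iteration therefore ends the loop with probability at most $u2^v$. Each size $v$ occurs in at most one iteration. So the probability that the loop ends at a size with $u2^v\le1/4$ is at most
$$\sum_{v:\,u2^v\le1/4}u2^v\le\frac12 .$$
With probability at least $1/2$, the final set $V'$ thus satisfies $2^{|V'|}>1/(4u)$, which implies $\Phi(V')\ge w(C)/2$.

Since $|V|<t$ and $|V'|>|V|$, we always have $\Phi(V')\ge\sqrt2\,\Phi(V)$, and so $\Phi(V')-\Phi(V)\ge\Phi(V')/4$. Taking expectations completes the proof. ∎

A standard martingale estimate converts expected progress into confidence.

**Lemma 3.** *Let $Z_1,\dots,Z_T\in[0,1]$ be an adapted sequence whose sum never exceeds $H$. Let $\mu_j$ be the expectation of $Z_j$ given the past. Then $\mathrm{Prob}\{\sum_j\mu_j\ge2(H+\ell)\}\le e^{-\ell}$ for every $\ell>0$.*

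*Proof.* We have $e^{-z}\le1-z/2$ on $[0,1]$. Hence $\exp(\sum_{j\le i}(\mu_j/2-Z_j))$ is a supermartingale that starts at $1$. On the stated event its final value is at least $e^\ell$. Apply Markov's inequality. ∎

## 3 Mixing Three Tests for Relevance

This section presents the algorithm. It uses three ways of proposing a pair of instances in a common cell, and calls Harvest whenever the pair is a witness.

**Definition 7.**

- The *uniform test* draws $A$ uniformly, draws $B$ uniformly from the cell of $A$, and queries both.
- The *direct test* draws an example $A$ and takes $B=A_V$. It queries $B$ unless it has done so before.
- The *stock test* uses a fixed list of examples, the *stock*. It draws a new example $A$ and takes as $B$ the first member of the stock in the cell of $A$, if there is one. It asks no query.

A cell is *covered* if it contains a member of the stock.

The uniform test comes from junta testing [9, 2]. The direct test is that of [10], which builds on [4]. Comparing examples with each other also appears in [10], and birthday bounds for such comparisons are proved in [3, 1]. Our contribution is the joint analysis of the three tests.

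The uniform test produces a witness in $C$ with probability $2u(C)(1-2^{|V|}u(C))\ge u(C)$. In the other two tests $B$ is determined by the cell. They therefore produce a witness in $C$ with probability at least $\mathrm{err}(C)$, provided for the stock test that $C$ is covered. By Lemma 2, when $|V|<t$, the three tests raise $\Phi$ in expectation by at least
$$\frac1{16}\sum_Cu(C)w(C),\qquad\frac1{16}\sum_C\mathrm{err}(C)w(C),\qquad\frac1{16}\sum_{C\text{ covered}}\mathrm{err}(C)w(C),\tag{2}$$
respectively. The sums range over mixed cells.

Call a mixed cell *thin* if $u(C)<2^{-t}$, and *thick* otherwise. Thin cells have weight $1$. By (1), there are none when $t=r$.

**Lemma 4.** *Let $t=a+b$, and let $F(V)$ be the family of thick cells with $\mathrm{err}(C)w(C)\ge\varepsilon2^{-b}/4$. If $V$ is not a dominator, then at least one of the following holds:*

1. *The thin cells have total error at least $\varepsilon/2$.*
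2. *$\sum_{C\text{ thick}}u(C)w(C)\ge2^{-a}$.*
3. *$\mathrm{err}(F(V))\ge\varepsilon/4$.*

*Proof.* Suppose that the first two fail. Then the thick cells have total error more than $\varepsilon/2$. A thick cell satisfies $1/w(C)=2^tu(C)w(C)$, so $\sum_{C\text{ thick}}1/w(C)<2^b$. The thick cells outside $F(V)$ therefore have total error at most $(\varepsilon2^{-b}/4)\,2^b=\varepsilon/4$. ∎

The next lemma has a failure probability small enough to let one stock serve every set $V$ that may arise.

**Lemma 5.** *Fix a family $F$ of cells with $\mathrm{err}(F)\ge\varepsilon/4$, and draw a stock of $m$ examples. Except with probability $e^{-\varepsilon m/64}$, the covered cells of $F$ have total error at least $\varepsilon/8$ or number at least $\varepsilon m/16$.*

*Proof.* Draw the examples one by one. Call a draw successful if it covers a new cell of $F$, or if the covered error is already at least $\varepsilon/8$. Given the past, each draw is successful with probability at least $\varepsilon/8$. By Chernoff's bound there are at least $\varepsilon m/16$ successes, except with the stated probability. If the covered error stays below $\varepsilon/8$, each success covers a new cell. ∎

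For a split $(a,b,c)$, put
$$\ell=\lceil\ln(10/\delta)\rceil,\quad m_U=128\,\ell2^a,\quad m_D=\left\lceil\frac{256\,\ell}\varepsilon\right\rceil,\quad m=\left\lceil\frac{128(\sqrt{\ell2^b}+b+c+\ell)}\varepsilon\right\rceil .$$

```
Procedure Grow
  Input: A target size t and budgets T_U, T_D, T_S, with sum T.
  Do T times, stopping as soon as |V| ≥ t
    Choose the uniform, direct or stock test
      with probability T_U/T, T_D/T or T_S/T.
    If this call has already run that test twice its budget many times,
      output V and halt the whole algorithm.
    Run the test. If it gives a witness, call Harvest.
  EndDo
EndProc

Procedure MixTest
  Input: n, ε, δ and a split (a, b, c).
  Output: A set of relevant variables.
  Set V := ∅.
  Phase 1: If a > 0, call Grow(a, m_U, m_D, 0),
           with m_D replaced by 0 if a = r.
  Phase 2: If b > 0, draw a stock of m examples and call Grow(a+b, m_U, m_D, m),
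           with m_D replaced by 0 if c = 0.
  Phase 3: If c > 0, run ⌈2(c+ℓ)/ε⌉ direct tests,
           calling Harvest on each witness.
  Output V.
EndProc
```

**Theorem 1.** *For every split, MixTest outputs a set of relevant variables that is a $(1-\varepsilon)$-dominator with probability at least $1-\delta$. In the worst case it uses $O(S)$ examples, $r\lceil\log n\rceil+O(r+Q)$ membership queries and $O(n(S+Q+r\log n))$ time.*

*Proof.* **Resources.** Only the stock and the direct and stock tests use examples. None of them occurs when $a=r$. Otherwise they use $O(m+m_D)=O(S)$ examples, since $b=O(2^{b/2})$.

All calls to Harvest together ask at most $r(\lceil\log n\rceil+2)$ queries, and the uniform tests ask $O(\lambda2^a)$. In Phase 1 the direct tests query at most one instance per cell of each successive set $V$. This amounts to at most $\sum_{v<a}2^v<2^a$ queries. Later direct tests occur only if $c>0$, and number $O((c+\lambda)/\varepsilon)$.

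Keep the queried instances in a trie. Keep the stock in a second trie indexed by $V$, which is extended in $O(m)$ time for each new variable. This gives the time bound.

**Correctness.** In one call to Grow, a test with budget $T_X>0$ is chosen more than $2T_X$ times with probability at most $e^{-T_X/3}\le e^{-\ell}$. There are at most five such budgets. We may therefore ignore the halting rule at a cost of $5e^{-\ell}$ in probability.

Say that a call to Grow *fails* if it ends with $|V|<t$ and $V$ is not a dominator. In a failing call, these two conditions hold before each of the $T$ steps. We will assign to each step a gain $Z\in[0,1]$, with total gain at most $\ell$ and zero gain after stopping. It suffices to show that, whenever the two conditions hold, some test $X$ satisfies
$$T_X\cdot\mathrm E[Z\mid\text{the past, and }X\text{ is chosen}]\ge4\ell.\tag{3}$$
Indeed, the conditional expected gains in a failing call then sum to at least $4\ell$. By Lemma 3, failure has probability at most $e^{-\ell}$.

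*Phase 1.* Here $t=a$. Let $Z$ be the increase of $\Phi$. If there is a thick cell $C$, then $u(C)w(C)=\sqrt{u(C)2^{-a}}\ge2^{-a}$, and the uniform test satisfies (3) by (2). Otherwise all mixed cells are thin, and their total error exceeds $\varepsilon$. In particular $a<r$, so the direct test has budget $m_D$, and it satisfies (3).

*Phase 2.* If Phase 1 produced a dominator, we are done. Otherwise, barring failure, it ended with a set $V_1$ of size at least $a$. Condition on $V_1$. There are at most $2^{b+c}$ sets $V$ with $V_1\subseteq V\subseteq\mathrm{rel}(f)$, and their families $F(V)$ do not depend on the stock. Except with probability
$$2^{b+c}e^{-\varepsilon m/64}\le e^{-\ell},$$
the conclusion of Lemma 5 holds for every such $V$ with $\mathrm{err}(F(V))\ge\varepsilon/4$. Fix a stock with this property.

Put $\theta=\ell/(\ell+b)$. Let $\Delta\Phi$ be the increase of $\Phi$ in a step, and let $I$ indicate that the step enlarges $V$. Define $Z=(\Delta\Phi+\theta I)/2$. At most $b$ steps enlarge $V$, so the total gain is at most $(1+\theta b)/2\le\ell$. We verify (3) from (2) in the three cases of Lemma 4.

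1. Thin cells exist, so $c>0$ and the direct test has budget $m_D$. Its expected gain is at least $\varepsilon/64$, which gives (3).
2. The uniform test has expected gain at least $2^{-a}/32$, which gives (3).
3. We use the stock test. If the covered cells of $F(V)$ have total error at least $\varepsilon/8$, its expected gain is at least $\theta\varepsilon/16$, and $m\theta\varepsilon/16\ge8\ell$. Otherwise at least $\varepsilon m/16$ cells of $F(V)$ are covered. Then $m$ times the expected gain is at least
$$m\cdot\frac1{32}\cdot\frac{\varepsilon m}{16}\cdot\frac{\varepsilon2^{-b}}4=\frac{(\varepsilon m)^2}{2048\cdot2^b}\ge8\ell .$$

*Phase 3.* We may now assume $|V|\ge a+b$. If $c=0$, then $V=\mathrm{rel}(f)$. Otherwise at most $c$ further tests can enlarge $V$. As long as $V$ is not a dominator, each direct test enlarges it with probability more than $\varepsilon$. Lemma 3, with $Z=I$ and $H=c$, shows that the output is a dominator except with probability $e^{-\ell}$.

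The failure probabilities sum to at most $9e^{-\ell}<\delta$. ∎

Two choices of the split improve the two distribution-free theorems of [10]. Put $\kappa=\log(2+\varepsilon2^r)$.

**Corollary 1.** *There is a finder with $O((\kappa+\lambda)/\varepsilon)$ examples and $O(r\log n+(\kappa+\lambda)/\varepsilon)$ queries. For constant $\delta$ and $1\le p\le2^r$, there is a finder with $O(\sqrt{2^r/p}\,/\varepsilon)$ examples and $r\lceil\log n\rceil+O(r+p)$ queries.*

*Proof.* For the first, take $a=\min\{r,\lfloor\log(1/\varepsilon)\rfloor\}$ and $b=0$. For the second, take $a=\lfloor\log p\rfloor$ and $c=0$. ∎

For instance, let $\varepsilon=2^{-r}$, let $n$ be polynomial in $r$, and allow $O(2^{2r/3})$ queries. The first two rows of the table exceed this budget, and the third uses more than $2^{r/2}/\varepsilon$ examples. MixTest uses $O(2^{r/6}/\varepsilon)$.

## 4 Hiding Variables from Examples and Queries

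This section proves three lower bounds. From now on we assume
$$r\ge100,\qquad n\ge r^2,\qquad\varepsilon\le1/400,\qquad\delta\le1/100,$$
and we fix an $(s,q)$-finder.

Following the usual device of [8], our distributions draw from some $\mathcal D'$ with probability $\beta$, and otherwise give the all-zero instance. Call an example of the first kind *active*. We help the finder by giving it all $s$ examples in advance and telling it which are active. We treat the label of the zero instance as one extra query. The finder thus sees the active examples, followed by the answers to at most $q+1$ queries. The target will be random, so by averaging we may assume that the finder is deterministic.

The first bound uses a random function on a random $r$-set. Beretta, Harms and Koch [1] use such targets for the case $q=0$. A counting argument allows adaptive queries as well.

**Lemma 6.** $\displaystyle q+10\min\{8\varepsilon s,\ (8\varepsilon s)^22^{-r}\}\ge\log\binom nr-2$.

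*Proof.* Let $R$ be a uniform $r$-set, and let $f$ be a uniformly random function of the variables in $R$. Let $\mathcal D'$ be uniform and $\beta=8\varepsilon$.

By Hoeffding's bound, except with probability $re^{-2^r/16}<1/100$, flipping any one variable of $R$ changes $f$ on more than a quarter of all instances. In that case a function that ignores a variable of $R$ has error more than $\beta/8=\varepsilon$. Hence the finder outputs exactly $R$ with probability at least $0.98$.

Call an active example or a query a *repeat* if it agrees on $R$ with an earlier one. Let $z$ be the minimum in the statement. The expected number of repeats among the active examples is at most $z$. So, with probability at least $1/2$, the output is $R$ and there are at most $K=q+1+10z$ repeats.

Now fix the example instances and which of them are active. These are independent of $R$ and $f$. Pad the queries so that the finder always sees the same number $L$ of labels. The label string determines the queries and the output. Given $R$, a string that leads to $j$ repeats has probability either $0$ or $2^{j-L}$. Summing over the $2^L$ strings, the event above has probability at most $2^K/\binom nr$. Therefore $2^K\ge\binom nr/2$. ∎

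The other two bounds use addressing functions. Related functions appear in the non-adaptive lower bounds of [5, 7].

**Definition 8.** Let $1\le k\le r$ and $N=2^{r-k}$. The *address* $z(A)$ consists of the first $r-k$ bits of $A$. Choose $y_1,\dots,y_k$ independently and uniformly from the other variables, and let $y_0$ be the constant $0$. Given a *type* $\tau(z)\in\{0,\dots,k\}$ and a *mask* $h(z)\in\{0,1\}$ for each address, define
$$f(A)=h(z(A))\oplus y_{\tau(z(A))}(A).$$

This function is in $\mathrm{Rel}(r,n)$. Under $\mathcal D'$, the non-address bits will be uniform and independent of the address. The *mass* of type $i$ is $\beta\,\mathrm{Prob}_{\mathcal D'}\{\tau(z(A))=i\}$.

In each construction we generate the labels while drawing the $y_i$ only when needed. A type $i\ge1$ is *exposed* once $y_i$ has been drawn, and *hidden* until then. Given $\tau$ and everything drawn during the run, the variables of the hidden types are still independent and uniform.

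**Lemma 7.** *The hidden types have total mass at least $5\varepsilon$ at the end of the run with probability at most $2\delta$.*

*Proof.* Condition on $\tau$ and on a run with hidden mass at least $5\varepsilon$. Each hidden $y_i$ belongs to the output $V$ with probability at most $r/(n-r)\le1/99$. By Markov's inequality, with probability at least $1/2$, the types with $y_i\notin V$ carry at least half of the hidden mass. Every function of $V$ errs on half of the mass of each such type. Its error is then at least $5\varepsilon/4$, and the finder fails. ∎

We will also use the inequality $1-x\ge4^{-x}$ for $0\le x\le1/2$.

**Lemma 8.** *If $k\ge1$ and $2^{r-k}\ge100(q+k)$, then $\varepsilon s=\Omega(k+\lambda)$.*

*Proof.* Choose distinct addresses $z_1,\dots,z_k$ uniformly. Give $z_i$ type $i$, give all other addresses type $0$, and let $h=0$. Under $\mathcal D'$ the address is uniform on $\{z_1,\dots,z_k\}$. Take $\beta=10\varepsilon$. Expose type $i$ when an active example or a query has address $z_i$. By Lemma 7, the probability that at most $k/2$ types are exposed is at most $2\delta$.

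Given the types of the addresses seen so far, the addresses of the hidden types are uniform among the unseen ones. Each query thus exposes a type with probability at most $k/(N-k-q)$. Whatever the examples are, the queries expose at most $k/99$ types in expectation. The examples expose at most $\beta s$ in expectation. Hence $\beta s+k/99\ge(1-2\delta)k/2$, which gives $\beta s\ge0.4k$.

With probability $(1-\beta)^s$ no example is active. In that case at most $k/2$ types are exposed with probability at least $1/2$. Hence $4^{-\beta s}\le4\delta$, and $2\beta s\ge\lambda-2\ge\lambda/2$. ∎

In the last construction, a random mask makes the first label at each address useless.

**Lemma 9.** *Let $k,q\ge1$. If $2^{r-k}\ge200q$ and $1280\varepsilon q\le k+\lambda\le16q$, then*
$$\varepsilon s=\Omega\big((k+\lambda)\sqrt{2^{r-k}/q}\,\big).$$
*Here $q$ may be any real upper bound on the number of queries.*

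*Proof.* Put $\rho=(k+\lambda)/(32q)$, so that $40\varepsilon\le\rho\le1/2$. Let $\mathcal D'$ be uniform and $\beta=40\varepsilon/\rho$. The masks are independent fair bits. Independently, each address has type $0$ with probability $1-\rho$, and each other type with probability $\rho/k$.

Because of the mask, the first label at an address can be generated by a fair coin, independently of $\tau$ and the $y_i$. When a second label is needed there, we *open* the address. That is, we draw its type $i$, draw $y_i$ if type $i$ is hidden, and recover the mask from the first label. At all times, the types of the unopened addresses are independent and have their original distribution.

The expected number of pairs of active examples with equal addresses is at most $(\beta s)^2/(2N)$. Let $E$ be the event that there are at most $(\beta s)^2/N$ such pairs. It is independent of $f$ and has probability at least $1/2$. On $E$, the number of opened addresses is at most
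$$P=q+1+(\beta s)^2/N.$$
We claim that
$$\rho P\ge(k+\lambda)/8.\tag{4}$$
This is clear if $P>N/2$, because $N\ge200q$. So assume $P\le N/2$.

Suppose that $E$ holds and at least $k/2$ types stay hidden. There are at least $N/2$ unopened addresses, and each independently has a hidden type with probability at least $\rho/2$. The number of such addresses has mean at least $\rho N/4\ge8$. By Chernoff's bound it is at least $\rho N/8$ with probability at least $1/2$. The hidden mass is then at least $\beta\rho/8=5\varepsilon$. Lemma 7 therefore gives
$$\mathrm{Prob}\{\text{at most }k/2\text{ types are exposed}\mid E\}\le8\delta .$$

Given $E$, the number of exposed types is dominated by a binomial variable with parameters $\lfloor P\rfloor$ and $\rho$. Its mean gives $\rho P\ge(1-8\delta)k/2\ge k/4$. Its probability of being zero gives $4^{-\rho P}\le8\delta$, so $\rho P\ge(\lambda-3)/2\ge\lambda/4$. These two bounds imply (4).

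Finally, $\rho(q+1)\le(k+\lambda)/16$, so (4) gives $\rho(\beta s)^2/N\ge(k+\lambda)/16$. Substituting $\beta$ and $\rho$, we obtain
$$(40\varepsilon s)^2\ge\frac{(k+\lambda)^2N}{512\,q}.\qquad∎$$

## 5 Matching Every Algorithm with a Split

We now combine the three bounds. The implicit constants in the following theorem are absolute.

**Theorem 2.** *Let $r\ge100$, $n\ge r^2$, $\varepsilon\le1/400$ and $\delta\le1/100$. Suppose that an $(s,q)$-finder exists, and that $\delta=1/100$ or $q\le2^r/2000$. Then at least one of the following holds:*

1. *$s=\Omega((\sqrt{2^r\Lambda}+\Lambda)/\varepsilon)$, the sample size that suffices without queries by [1].*
2. *Some split satisfies both $s=\Omega(S)$ and $q=\Omega(r\log n+Q)$.*

*Proof.* **Case 1: $q\le\Lambda/8$.** We prove the first alternative, and may assume $q\ge1$.

Suppose that $\lambda\le r\log n$. Then $q\le\frac14r\log n$, whereas $\log\binom nr\ge r\log(n/r)\ge\frac12r\log n$. By Lemma 6, both $\varepsilon s$ and $(\varepsilon s)^22^{-r}$ are $\Omega(\Lambda)$, as required.

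Suppose instead that $\lambda>r\log n$. Then $\Lambda<2\lambda$, $q\le\lambda/4$, and $q\le2^r/2000$ because $\delta<1/100$. Lemma 8 with $k=1$ gives $\varepsilon s=\Omega(\lambda)$. If $2^r<100\lambda$, this suffices. Otherwise apply Lemma 9 with $k=1$ and query bound $\lambda/4$, which gives $\varepsilon s=\Omega(\sqrt{\lambda2^r})$.

**Case 2: $q>\Lambda/8$.** Now $q=\Omega(r\log n)$, and we prove the second alternative. If $q>2^r/2000$, then $\delta=1/100$ and the split $(r,0,0)$ works. So assume $q\le2^r/2000$.

Let $a$ be the least nonnegative integer with $\lambda2^a\ge q$, and put $d=r-a$. Since $\lambda<8q$,
$$q\le\lambda2^a\le8q.\tag{5}$$
Let $k_0\ge1$ be the largest integer with $2^{r-k_0}\ge1000q$. Then (5) and $2^{r-k_0}<2000q$ give
$$k_0\le d<k_0+\log(2000\lambda).$$
Since $k_0\le r<8q$, Lemma 8 applies with $k=k_0$, and yields
$$\varepsilon s=\Omega(d+\lambda).\tag{6}$$
By (5) and (6), it remains to write $d=b+c$ so that $\sqrt{\lambda2^b}=O(\varepsilon s)$, and so that either $c=0$ or $c+\lambda=O(\varepsilon q)$.

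If $1280\varepsilon q\le\lambda$, take $b=d$ and $c=0$. Lemma 9 with $k=1$, together with (5), gives
$$\varepsilon s=\Omega(\lambda\sqrt{2^r/q})=\Omega(\sqrt{\lambda2^d}).$$

Otherwise put $k=\lceil1280\varepsilon q\rceil$. Then $\lambda<k\le2560\varepsilon q$, so $k+\lambda\le16q$ and $k+\lambda=O(\varepsilon q)$. There are two possibilities.

- If $k\le k_0$, take $c=k$ and $b=d-k$. Lemma 9 and (5) give $\varepsilon s=\Omega(\sqrt{\lambda2^{d-k}})$.
- If $k>k_0$, take $c=d$ and $b=0$. Then $c=O(k_0+\lambda)=O(k)$, and $\sqrt\lambda=O(\varepsilon s)$ by (6). ∎

**Corollary 2.** *Under the assumptions of Section 4, the following hold.*

1. *For sufficiently large $r$, every finder with $s,q\le2^{r/4}$ has $s=\Omega((r+\lambda)/\varepsilon)$ and $q=\Omega(r\log n+(r+\lambda)/\varepsilon)$.*
2. *For $\delta=1/100$, the least possible value of $s+q$ is $\Theta(r\log n+\min\{2^r,\kappa/\varepsilon\})$.*

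*Proof.* In part 1, the first alternative of Theorem 2 is impossible. The split of the second has $a\le r/4+O(1)$ and $b\le r/2+O(1)$, so $c=\Omega(r)$.

In part 2, the upper bound follows from Corollary 1 and the split $(r,0,0)$. The lower bound is immediate under the first alternative of Theorem 2, and for a split with $a=r$. For $a<r$ we have
$$s+q=\Omega\big(r\log n+2^a+(r-a)/\varepsilon\big).$$
Put $x=\log(\varepsilon2^r)$. If $x\le4$, then $\kappa=O(1)$ and we are done. Otherwise $\kappa\le x+1$, and either $r-a\ge x/2$ or $2^a\ge2^{x/2}/\varepsilon\ge x/\varepsilon$. ∎

The cost $r\log n$ of the binary searches is also a sharp threshold. Fix $\delta$ and $0<\gamma<1$, and let $n\to\infty$ with $r=n^{o(1)}$ and $2^r\ge r\log n$. With $(1-\gamma)r\log n$ queries, Lemma 6 requires $\Omega(\sqrt{2^r\,r\log n}/\varepsilon)$ examples, the same order as with no queries. With $(1+\gamma)r\log n$ queries, Corollary 1 needs only $O(\sqrt{2^r/(r\log n)}/\varepsilon)$ examples, a saving of a factor $r\log n$.

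Theorem 1 holds without the assumptions of Section 4. We leave open the exact trade-off for $n<r^2$, and its dependence on $\delta$ when $q>2^r/2000$.

## References

1. L. Beretta, N. Harms, and C. Koch. Feature selection and junta testing are statistically equivalent. In *Proc. SODA*, 2026. arXiv:2505.04604.
2. E. Blais. Testing juntas nearly optimally. In *Proc. 41st STOC*, pages 151–158, 2009.
3. E. Blais, R. Ferreira Pinto Jr., and N. Harms. VC dimension and distribution-free sample-based testing. In *Proc. 53rd STOC*, 2021. arXiv:2012.03923.
4. A. Blum, L. Hellerstein, and N. Littlestone. Learning in the presence of finitely or infinitely many irrelevant attributes. *Journal of Computer and System Sciences*, 50(1):32–40, 1995.
5. N. H. Bshouty and A. Costa. Exact learning of juntas from membership queries. *Theoretical Computer Science*, 742:82–97, 2018.
6. X. Chen, Z. Liu, R. A. Servedio, Y. Sheng, and J. Xie. Distribution-free junta testing. In *Proc. 50th STOC*, 2018. arXiv:1802.04859.
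7. X. Chen, R. A. Servedio, L.-Y. Tan, E. Waingarten, and J. Xie. Settling the query complexity of non-adaptive junta testing. In *Proc. 32nd CCC*, pages 26:1–26:19, 2017.
8. A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3):247–261, 1989.
9. E. Fischer, G. Kindler, D. Ron, S. Safra, and A. Samorodnitsky. Testing juntas. *Journal of Computer and System Sciences*, 68(4):753–787, 2004.
10. D. Guijarro, J. Tarui, and T. Tsukiji. Finding relevant variables in PAC model with membership queries. In *Proc. ALT*, volume 1720 of *LNAI*, pages 313–322, 1999.
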